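\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\Gs{\mathsf G}
\def\Pb{\mathbb P}
\def\Qb{\mathbb Q}
\def\Eb{\mathbb E}
\def\Ac{\mathcal A}
\def\Bc{\mathcal B}
\def\Gc{\mathcal G}
\def\Rc{\mathcal R}
\def\one{\mathbf 1}
\def\ER{Erd\H{o}s--R\'enyi\ }
\def\tal{\tau_{\mathrm{al}}}
\def\trec{\tau_{\mathrm{rec}}}
\DeclareMathOperator{\val}{val}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{The Fine-Grained Complexity of the Random Graph Alignment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give reductions between two problems on dense \ER graphs: aligning two independent graphs, and recovering the hidden matching of two graphs with edge correlation $\sqrt{\lambda\log n/n}$. We prove that near-optimal alignment and recovery near the informational threshold have the same time exponent. So alignment has a statistical-computational gap against $n^{o(n)}$-time algorithms if and only if recovery needs time $n^{\Omega(n)}$. Restarting a randomized greedy algorithm solves recovery with work $n^{n/\lambda+o(n)}$, where work is time divided by the success probability on quasirandom instances. We show that any alignment algorithm which passes the greedy threshold $\sqrt{8/9}$ improves this exponent. If no such improvement exists, then the best approximation ratio in time $n^{\tau n}$, over all algorithms, is exactly $\frac13(2+\tau)^{3/2}-\tau^{3/2}$ for $0<\tau\le 1/4$, and it is $\sqrt{8/9}$ in time $n^{o(n)}$.
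\end{abstract}

\section{Introduction and main results}

The \emph{graph alignment problem} asks for a relabelling of one graph that makes it share as many edges as possible with another. Let $G,\Gs$ be graphs on $[n]$, viewed as $0/1$ vectors indexed by the set $\operatorname U$ of unordered pairs. The task is to maximize the overlap $\operatorname O(\pi)=\sum_{e\in \operatorname U}G_e\Gs_{\pi(e)}$ over $\pi\in\operatorname S_n$. We write $\Qb$ for the law of two independent \ER graphs with density $p=p(n)$. Throughout, $p$ is in the \textbf{dense regime}
\[
\sqrt{\log n/n}\ll p\le 1/2\,.
\]
With $D_{n,p}=p(1-p)\sqrt{n^3\log n}$, define the value of a permutation by
\[
\val(\pi)=\frac1{D_{n,p}}\sum_{e\in\operatorname U}(G_e-p)(\Gs_{\pi(e)}-p)\,,
\]
and call $\pi$ \emph{$\beta$-optimal} if $\val(\pi)\ge\beta$. The value differs from $(\operatorname O(\pi)-\binom n2p^2)/D_{n,p}$ by a term that does not depend on $\pi$ and tends to $0$ in probability.

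Du, Gong and Huang \cite{DGH} proved that $\max_\pi\val(\pi)\to1$ in probability when $p=o(1)$. They showed that a greedy algorithm reaches $\beta_c=\sqrt{8/9}$ when $p\le(\log n)^{-4}$, and that no online algorithm does better. They also showed that stable algorithms cannot pass $\sqrt{25/27}$ with very high probability. They expect $\beta_c$ to be the threshold for all efficient algorithms, and they describe any nontrivial bound for that class as a major challenge. An unconditional bound would separate P from NP. We address the challenge by reductions from the planted problem that motivated their work.

In the \emph{correlated model} $\Pb_\lambda$, a permutation $\pi^*$ is drawn uniformly. The pairs $(G_e,\Gs_{\pi^*(e)})$ are then independent, with Bernoulli$(p)$ marginals and correlation
\[
\rho=\sqrt{\lambda\log n/n}\,.
\]
The informational threshold for recovering $\pi^*$ is $\lambda=4$ \cite{WXY}.

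Our algorithms are randomized and may depend on $p$ and on fixed constants. We count an arithmetic operation or a toss of a biased coin as one step; rounding to $n^3$ digits would not affect any of our reductions. ``With high probability'' means with probability $1-o(1)$.

\begin{definition}[Time exponents]
For $\beta<1$, let $\tal(\beta)$ be the infimum of all $\tau>0$ such that some algorithm with running time $n^{\tau n}$ outputs a $\beta$-optimal permutation with high probability under $\Qb$. For $\lambda>4$, define $\trec(\lambda)$ in the same way for the task of outputting $\pi^*$ under $\Pb_\lambda$.
\end{definition}

We begin with upper bounds. The function
\[
\beta_c(\tau)=\tfrac13(2+\tau)^{3/2}-\tau^{3/2}\,,\qquad 0\le\tau\le 1/4\,,
\]
increases strictly from $\beta_c(0)=\sqrt{8/9}$ to $\beta_c(1/4)=1$.

\begin{thm}\label{thm-algo}
For $p$ in the dense regime, the following hold.\\
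\emph{(i)} $\trec(\lambda)\le1/\lambda$ for every $\lambda>4$.\\
\emph{(ii)} $\tal(\beta)\le\tau$ whenever $0\le\tau\le1/4$ and $\beta<\beta_c(\tau)$.
\end{thm}

Our first main result is an equivalence between the two problems. Set $\kappa=2$ if $p\equiv1/2$, and $\kappa=1$ otherwise.

\begin{thm}\label{thm-equiv}
For $p$ in the dense regime, the following hold.\\
\emph{(i)} For all $\beta,\theta\in(0,1)$ and $\lambda>4$,
\begin{equation}\label{eq-main}
\trec(\lambda)\le\tal(\beta)+\frac{1-\theta\beta\sqrt\lambda+\theta^2\lambda/4}{1-\theta^\kappa}\,.
\end{equation}
\emph{(ii)} $\sup_{\beta<1}\tal(\beta)=\sup_{\lambda>4}\trec(\lambda)$.
\end{thm}

To locate the threshold exactly, we also count recovery algorithms that succeed rarely, and we charge them for their failures. We first discard the atypical instances in which some part of the graph carries an unusual amount of signal.

\begin{definition}[Regular instances and work]
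A sample $(G,\Gs,\pi^*)$ of $\Pb_\lambda$ is \emph{$\eta$-regular} if
\[
\Big|\sum_{e\subset A}\big[(G_e-p)(\Gs_{\pi^*(e)}-p)-\rho p(1-p)\big]\Big|\le\eta D_{n,p}\quad\text{for every }A\subset[n]\,.
\]
Denote this event by $\Rc_\eta$. The \emph{$\eta$-work} of an algorithm with output $\hat\pi$ is its running time divided by $\Pb_\lambda[\hat\pi=\pi^*,\Rc_\eta]$.
\end{definition}

For each fixed $\eta>0$, the event $\Rc_\eta$ holds with high probability (Lemma~\ref{lem-LR}). So Theorem~\ref{thm-algo}-(i) gives $\eta$-work $n^{(1+o(1))n/\lambda}$. Our second main result says that any improvement on the curve $\beta_c(\tau)$ improves this exponent.

\begin{thm}\label{thm-sharp}
Fix $\tau\in[0,1/4]$, $\varepsilon\in(0,1)$ and $\lambda\ge4/\varepsilon$. Suppose that, along an infinite sequence of $n$, an algorithm with running time $n^{(\tau+\varepsilon/10)n}$ outputs a $(\beta_c(\tau)+\varepsilon)$-optimal permutation with $\Qb$-probability $n^{-o(n)}$. Then there is $s\in(0,1]$ with the following property. For every $\eta>0$, some algorithm for $\Pb_\lambda$ with density $p(\lfloor sn\rfloor)$ has $\eta$-work at most $n^{(1-\varepsilon/5)n/\lambda}$ for infinitely many $n$.
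\end{thm}

These theorems are unconditional. To obtain hardness results from them, consider three hypotheses on the correlated model, in increasing order of strength.
\begin{itemize}
\item[(H1)] $\trec(\lambda)>0$ for some $\lambda>4$.
\item[(H2)] $\trec(\lambda)=1/\lambda$ for every $\lambda>4$.
\item[(H3)] For every $p$ in the dense regime, $\lambda>4$ and $\delta>0$, there is $\eta>0$ such that every algorithm has $\eta$-work at least $n^{(1-\delta)n/\lambda}$ for all large $n$.
\end{itemize}

\begin{cor}\label{cor-main}
For $p$ in the dense regime, the following hold.\\
\emph{(i)} There is $\beta<1$ with $\tal(\beta)>0$ if and only if \emph{(H1)} holds.\\
\emph{(ii)} Under \emph{(H2)}, $\tal(\beta)>0$ for $\beta>53/54$. If $p\equiv1/2$, this holds for $\beta>\sqrt{25/27}$.\\
\emph{(iii)} Under \emph{(H3)}, for each $\varepsilon>0$, every algorithm with running time $n^{o(n)}$ finds a $(\sqrt{8/9}+\varepsilon)$-optimal permutation with probability $o(1)$. Moreover,
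\[
\tal(\beta_c(\tau))=\tau\quad\text{for all }0\le\tau<1/4\,.
\]
\end{cor}

\begin{proof}
Item (i) follows from Theorem~\ref{thm-equiv}-(ii). For (ii), taking $(\lambda,\theta)=(9,2/3)$ in \eqref{eq-main} gives $\tal(\beta)\ge\frac19-6(1-\beta)$. When $\kappa=2$, taking $(\lambda,\theta)=(6,1/\sqrt2)$ gives $\tal(\beta)\ge2\sqrt3\,\beta-\frac{10}3$. For (iii), hypothesis (H3) rules out the conclusion of Theorem~\ref{thm-sharp}. This gives the first claim, and it gives $\tal(\beta_c(\tau))\ge\tau'$ for $0\le\tau'<\tau$. Theorem~\ref{thm-algo}-(ii) gives $\tal(\beta_c(\tau))\le\tau'$ for $\tau<\tau'\le1/4$.
\end{proof}

\begin{remark}
We add some comments on the hypotheses, which are formulated here and are unproved.\\
(i) For $\log n/n\le p\ll\sqrt{\log n/n}$, alignment has a polynomial-time approximation scheme \cite{DDG,DGH}. Thus (H1) alone extends the algorithmic phase transition of \cite{DGH} to all algorithms.\\
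(ii) Appendix~\ref{app-evidence} gives evidence. Polynomials of degree $cn\log n/\lambda$ have bounded advantage for testing $\Pb_\lambda$ against $\Qb$, which agrees with the order of the exponent in (H2). The bound in (H3) holds, with its exact constant, for online algorithms and for beam searches in a fixed vertex order. Such evidence can mislead: the general low-degree conjecture has counterexamples \cite{BHJK}.\\
(iii) We use (H3) only for large $\lambda$, and for constant $p$ only at that same density. Unlike (H2), it concerns exponentially small success probabilities. We have not been able to derive the sharp constant $\sqrt{8/9}$ from (H2).
\end{remark}

\subsection{Background and related works}

\noindent\textbf{Hardness of random optimization problems.}
The ratio $\sqrt{8/9}$ also arises for the largest average submatrix \cite{GL}, where it is optimal among online algorithms \cite{BGG}. An online threshold for common induced subgraphs is obtained in \cite{GRS}. These lower bounds and those of \cite{DGH} rest on overlap gap properties, such as the branching version of \cite{HS21}. They apply to restricted classes of algorithms, and an overlap gap alone does not imply hardness \cite{LS}. Huang and Sellke \cite{HS25} suggest that an overlap gap holding with probability $1-e^{-K}$ indicates running time $e^{\Omega(K)}$. Corollary~\ref{cor-main} is a conditional statement of this kind, with the exact constant.

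Reductions to unplanted problems are scarce. Vafa and Vaikuntanathan \cite{VV} give reductions from lattice problems to the symmetric perceptron and to number partitioning. Their assumptions are more standard than ours, but their bounds do not locate the threshold exactly. In the opposite direction, Juels and Peinado \cite{JP} deduce hardness of a planted clique problem from hardness of the unplanted one by bounding a likelihood ratio. Achlioptas and Coja-Oghlan \cite{AC} transfer exponentially unlikely events between planted and unplanted models. Our changes of measure follow these two works.

\medskip
\noindent\textbf{Correlated random graph model.}
Polynomial-time recovery is known at constant correlation \cite{MWXY,DL}, far above the informational threshold \cite{WXY}. Low-degree evidence for hardness at vanishing correlation is given in \cite{DDL}. Growing a matching from correct seeds is a standard idea \cite{YG,MX}, and Theorem~\ref{thm-algo}-(i) computes the cost of guessing those seeds. The exponent $1/4$ has the same origin as the exponent in Rossman's $n^{k/4}$ bound for average-case $k$-clique \cite{Ros}. Hardness stated through exponentially small success probabilities, as in (H3), is studied for satisfiability in \cite{PP}.

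\subsection{Proof overview}

Put $b=\sqrt\lambda/2$. A change of measure shows that an algorithm of value $\beta$ guesses $\pi^*$ with probability at least $n^{-(1-2b\beta+b^2+o(1))n}$. This is an average over instances, and it may come entirely from rare and easy ones. The two reductions remove this defect in different ways.

In Section~\ref{sec-equiv} we resample every pair of $G$ at the same rate before calling the algorithm. Reverse hypercontractivity then turns the average success probability into a bound for typical instances, at the price of the factor $1/(1-\theta^\kappa)$.

In Section~\ref{sec-sharp} we avoid this loss. A regularity lemma assigns to the output of the algorithm a profile $Z$, which records how its value is distributed over the pairs. We then resample each pair at a rate adapted to $Z$. The resulting algorithm guesses $\pi^*$ on \emph{regular} instances with probability about $n^{-(1-F(b))n}$, where $F(b)$ is the average of $\min(Z_+,b)^2$. Under (H3), this forces $F(b)\le1+\tau-1/(4b^2)$ for all $b>1/\sqrt2$. No single $b$ gives the right bound on the value. We combine all of them through the identity
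\begin{equation}\label{eq-layer}
x=\int_0^\infty\min(x,b)^2\,\frac{\mathrm db}{2b^2}\,,\qquad x\ge0\,,
\end{equation}
and the result is exactly $\beta_c(\tau)$.

Section~\ref{sec-tools} collects the common tools, and Section~\ref{sec-algo} proves the matching upper bounds.

\section{Likelihood ratios and resampling}\label{sec-tools}

\subsection{Likelihood ratios}

Write $\ell=n\log n$ and $\rho_0=2\sqrt{\log n/n}$, so that $n!=e^{(1+o(1))\ell}$ and $\rho_0=o(p)$. Let
\[
\xi_e=\frac{G_e-p}{\sqrt{p(1-p)}}\,,\qquad\zeta_e=\frac{\Gs_e-p}{\sqrt{p(1-p)}}\,,
\]
and note that $|\xi_e\zeta_{e'}|\le1/p$. A \emph{profile} is a function $w:\operatorname U\to\mathbb R$. Operations on profiles are pointwise, numbers are identified with constant profiles, and $\one_A$ is the indicator of the pairs inside $A\subset[n]$. Define
\[
\langle v,w\rangle=\frac2{n^2}\sum_ev_ew_e\,,\quad
h_\pi(w)=\frac{\sum_ew_e\xi_e\zeta_{\pi(e)}}{\sqrt{n^3\log n}}\,,\quad
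L_\pi^w=\prod_e\big(1+\rho_0w_e\xi_e\zeta_{\pi(e)}\big)\,,
\]
and $\|w\|^2=\langle w,w\rangle$. Thus $\|1\|^2=1-1/n$ and $\val(\pi)=h_\pi(1)$.

For bounded $w$ and large $n$, $L^w_\pi$ is the density with respect to $\Qb$ of a law $\Pb^w_\pi$. Under this law the pairs $(G_e,\Gs_{\pi(e)})$ are independent, with Bernoulli$(p)$ marginals and correlations $\rho_0w_e$. Let $\Pb^w$ be the law obtained by first drawing $\pi=\pi^*$ uniformly. Then $\Pb_\lambda=\Pb^b$ for $b=\sqrt\lambda/2$. For any algorithm with output $\hat\pi$ and any events $\mathcal H(\pi)$, summing over the values of $\pi^*$ gives
\begin{equation}\label{eq-transfer}
\Pb^w[\hat\pi=\pi^*,\mathcal H(\pi^*)]=\frac1{n!}\,\Eb_\Qb\big[L^w_{\hat\pi}\one_{\mathcal H(\hat\pi)}\big]\,.
\end{equation}

A deterministic family of profiles is \emph{small} if it has $e^{O(n)}$ members and all their entries are $O(1)$. The next lemma is proved in Appendix~\ref{app-tail}.

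\begin{lemma}\label{lem-LR}
Let $\mathcal W$ be a small family.\\
\emph{(i)} There is an event $\Gc$ on which
\begin{equation}\label{eq-LR}
\ell^{-1}\log L_\pi^w=2h_\pi(w)-\|w\|^2+o(1)
\end{equation}
uniformly in $\pi\in\operatorname S_n$ and $w\in\mathcal W$. Its complement has probability $e^{-\omega(\ell)}$ under $\Qb$, and also under $\Pb^w_\pi$ uniformly in $\pi$ and $w\in\mathcal W$.\\
\emph{(ii)} Let $w\in\mathcal W$. With high probability under $\Pb^w$, we have $h_{\pi^*}(v)=\langle v,w\rangle+o(1)$ uniformly in $v\in\mathcal W$.
\end{lemma}

Whenever we use $\Gc$, the family $\mathcal W$ consists of all profiles in the argument at hand.

We also need to recognize $\pi^*$ in a list. Let $(p_{xy})$ be the law of a matched pair of edge indicators. By \cite[Theorem 4]{WXY}, if $n(\sqrt{p_{00}p_{11}}-\sqrt{p_{01}p_{10}})^2\ge(1+\varepsilon)\log n$, then maximizing the overlap returns $\pi^*$ with high probability. In our model $p_{00}p_{11}-p_{01}p_{10}=\rho p(1-p)$, and both square roots equal $(1+o(1))p(1-p)$. So the left side is $(\lambda/4+o(1))\log n$. All maximizers have the same posterior probability, and we obtain the following.

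\begin{proposition}[\cite{WXY}]\label{prop-MLE}
If $\lambda>4$, then with high probability under $\Pb_\lambda$, the permutation $\pi^*$ is the unique maximizer of $\val$.
\end{proposition}

\subsection{Resampling}

Let $\theta$ be a profile with values in $[0,1]$. A \emph{$\theta$-resampling} $G'$ of $G$ keeps each $G_e$ with probability $\theta_e$, and otherwise replaces it by a fresh Bernoulli$(p)$ variable, independently over $e$. We use the same term for any vector of bits. Under $\Qb$ the pair $(G,G')$ is exchangeable, and $\Eb[\xi_e\mid G']=\theta_e\xi'_e$. Hence $(G,\Gs)\sim\Pb^w_\pi$ implies $(G',\Gs)\sim\Pb_\pi^{\theta w}$.

We recall the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen, which extends that of Borell \cite{Bor}.

\begin{proposition}[{\cite[Theorem 1.10, Corollary 1.11, Proposition 3.7]{MOS}}]\label{prop-RH}
Let $\nu$ be a product measure on $\{0,1\}^k$ with full support. Let $T_\theta$ be the Markov operator that keeps each coordinate with probability $\theta$ and otherwise redraws it from its marginal under $\nu$. If $f>0$, $q<r<1$ and $\theta^{\alpha}\le\frac{1-r}{1-q}$ with $\alpha=1$, then
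\[
\|T_\theta f\|_{L^q(\nu)}\ge\|f\|_{L^r(\nu)}\,.
\]
If every factor of $\nu$ satisfies $\operatorname{Ent}(g^2)\le C\operatorname{Var}(g)$ for all $g$, one may take $\alpha=4/C$.
\end{proposition}

For a Bernoulli$(x)$ factor the best constant is $C=\frac{1}{1-2x}\log\frac{1-x}{x}$ \cite{DSC}, which tends to $2$ as $x\to1/2$.

\begin{lemma}\label{lem-typical}
Fix $\theta\in(0,1)$, $c>0$ and $c'>c/(1-\theta^\kappa)$. Let $X$ be a vector of independent bits whose means are uniformly $(1+o(1))p$, and let $Y$ be a $\theta$-resampling of $X$. If $0\le f\le1$ and $\Eb f(Y)\ge e^{-c\ell}$, then $\Eb[f(Y)\mid X]\ge e^{-c'\ell}$ with probability $1-e^{-\Omega(\ell)}$.
\end{lemma}

\begin{proof}
Choose constants $\theta'\in(\theta,1)$, $\alpha\in(0,\kappa)$ and $r$ with $c/c'<r<1-(\theta')^\alpha$. Then choose $q<0$ with $(\theta')^\alpha\le\frac{1-r}{1-q}$. Let $\nu$ be the law of $Y$. For large $n$, the conclusion of Proposition~\ref{prop-RH} holds for $T_{\theta'}$ with these $q$ and $r$. It extends to $f\ge0$ by a limit.

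Given $X$, the law of $Y_e$ is pointwise at least $(1-\theta)\operatorname{Bernoulli}(p)$, which is at least $(1-\theta')\nu_e$ for large $n$. So this law has the form $\theta'K_e(X_e,\cdot)+(1-\theta')\nu_e$ for a Markov kernel $K_e$. Averaging over $X_e$ shows that $K_e$ maps the law of $X_e$ to $\nu_e$. Hence $\Eb[f(Y)\mid X]=\Eb[T_{\theta'}f(Y')\mid X]$ for some $Y'\sim\nu$. Jensen's inequality and $f^r\ge f$ give
\[
\Eb\big[\Eb[f(Y)\mid X]^q\big]\le\Eb_\nu\big[(T_{\theta'}f)^q\big]\le(\Eb_\nu f^r)^{q/r}\le e^{|q|c\ell/r}\,.
\]
By Markov's inequality, the failure probability is at most $e^{-|q|(c'-c/r)\ell}$.
\end{proof}

A first consequence is that a small success probability for alignment can be amplified.

\begin{lemma}\label{lem-amplify}
For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. If an algorithm with running time $e^{\tau\ell}$ outputs a $\beta$-optimal permutation, $\beta\le1$, with $\Qb$-probability at least $e^{-\delta\ell}$ for all large $n$, then $\tal(\beta-\varepsilon)\le\tau+\varepsilon$.
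\end{lemma}

\begin{proof}
Let $\theta^2=1-\varepsilon^2/8$ and $\delta=\varepsilon(1-\theta)/3$. In each of $\lceil e^{\varepsilon\ell}\rceil$ independent rounds, $\theta$-resample both graphs and run the algorithm. Return the output with the largest value on the original pair. By Lemma~\ref{lem-typical}, with high probability over the input, each round succeeds on its own resampled pair with probability at least $e^{-\varepsilon\ell/2}$. So some round succeeds with high probability.

Fix a round and a permutation $\pi$. The variables $\xi'_e\zeta'_{\pi(e)}-\xi_e\zeta_{\pi(e)}$ are independent and centered. They are bounded by $2/p$ and have variance $2(1-\theta^2)=\varepsilon^2/4$. Since $\sqrt{n^3\log n}/p=o(n^2)$, Bernstein's inequality shows that the resampled value of $\pi$ exceeds its original value by $\varepsilon$ with probability at most $e^{-(4-o(1))\ell}$. A union bound over rounds and permutations finishes the proof.
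\end{proof}

\section{Algorithmic positive results via restarted greedy matching}\label{sec-algo}

\subsection{Framework of the algorithm}

Let $z$ be a positive continuous function on $[0,1]$. We identify it with the profile $z_{ij}=z(\max(i,j)/n)$. The algorithm $\Bc_z$ is a positive-temperature version of the greedy algorithm in \cite{DGH}. It starts from an injection $\pi:[m]\to[n]$, which may be empty. For $i=m+1,\dots,n$, it chooses $\pi(i)$ among the unused labels, taking $a$ with probability proportional to
\[
\Lambda_{i,a}=\prod_{j<i}\big(1+\rho_0z(i/n)\,\xi_{ji}\,\zeta_{\pi(j)a}\big)\,.
\]
Its running time is $O(n^3)$. We need two facts about the model $\Pb^z$.

\begin{proposition}\label{prop-greedy}
Fix $s\in[0,1]$ and let $m=\lfloor sn\rfloor$. Let $p_{\rm hit}$ be the probability, given $(G,\Gs,\pi^*)$, that $\Bc_z$ started from $\pi^*|_{[m]}$ outputs $\pi^*$. Then $p_{\rm hit}$ does not depend on the pairs $(G_e,\Gs_{\pi^*(e)})$ with $e\subset[m]$. With high probability under $\Pb^z$,
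\[
-\ell^{-1}\log p_{\rm hit}\le\int_s^1\big(1-2tz(t)^2\big)_+\,\mathrm dt+o(1)\,.
\]
\end{proposition}

\begin{proposition}\label{prop-contiguity}
Suppose that $z$ is nonincreasing and $\int_0^x2tz(t)^2\,\mathrm dt\le x$ for all $x\in[0,1]$. If an event determined by $G,\Gs$ and independent coins holds with high probability under $\Pb^z$, then it has $\Qb$-probability $e^{-o(\ell)}$.
\end{proposition}

We now choose $z$. For $0\le\tau\le1/4$, put $b_-=(\sqrt{2+\tau}+\sqrt\tau)/2$ and $b_+=1/(2\sqrt\tau)$. Then $1/\sqrt2\le b_-\le1\le b_+\le\infty$ and $1/b_-=\sqrt{2+\tau}-\sqrt\tau$. Define
\[
z_\tau(t)=\max\big\{b_-,\ \min\{b_+,(2t)^{-1/2}\}\big\}\,.
\]
The function $2tz_\tau(t)^2-1$ is negative for $t<2\tau$, zero for $2\tau<t<1/(2b_-^2)$, and positive afterwards. Direct integration gives
\begin{gather}
\int_0^1(1-2tz_\tau^2)_+\,\mathrm dt=\frac1{4b_+^2}=\tau\,,\qquad
\int_0^1(2tz_\tau^2-1)_+\,\mathrm dt=\Big(b_--\frac1{2b_-}\Big)^2=\tau\,,\label{eq-balance}\\
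\int_0^12tz_\tau\,\mathrm dt=b_-+\frac1{12b_-^3}-\frac23\tau^{3/2}=\beta_c(\tau)\,.\label{eq-value}
\end{gather}

\begin{proof}[Proof of Theorem~\ref{thm-algo} assuming Propositions~\ref{prop-greedy} and \ref{prop-contiguity}]
Fix a small $\varepsilon>0$. For (i), take $z\equiv\sqrt\lambda/2$ and $s=0$. The integral in Proposition~\ref{prop-greedy} equals $1/\lambda$. So with high probability one of $\lceil e^{(1/\lambda+\varepsilon)\ell}\rceil$ independent runs of $\Bc_z$ outputs $\pi^*$. By Proposition~\ref{prop-MLE}, it is the output with the largest value.

For (ii), we may assume $\tau>0$, since $\beta_c(\cdot)$ is increasing. Take $z=z_\tau$, run $\Bc_z$ independently $\lceil e^{(\tau+\varepsilon)\ell}\rceil$ times, and keep the output with the largest value. Under $\Pb^z$, with high probability $\pi^*$ is among the outputs, by \eqref{eq-balance}. Its value is $\beta_c(\tau)+o(1)$, by Lemma~\ref{lem-LR}-(ii) and \eqref{eq-value}. The sign pattern of $2tz_\tau^2-1$ and \eqref{eq-balance} show that Proposition~\ref{prop-contiguity} applies. Hence the algorithm reaches $\beta_c(\tau)-\varepsilon$ with $\Qb$-probability $e^{-o(\ell)}$. Lemma~\ref{lem-amplify} gives $\tal(\beta_c(\tau)-2\varepsilon)\le\tau+3\varepsilon$. Since $\tal$ is nondecreasing, the claim follows.
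\end{proof}

\subsection{Analysis of the planted model}

By relabelling $\Gs$, we may assume in both proofs that $\pi^*$ is the identity.

\begin{proof}[Proof of Proposition~\ref{prop-greedy}]
Computing the weights along the correct trajectory, we have
\[
-\log p_{\rm hit}=\sum_{i>m}\log\Big(1+\sum_{a>i}\Lambda_{i,a}/\Lambda_{i,i}\Big)\,.
\]
No pair inside $[m]$ occurs here. For $a>i$, the variables $\xi_{ji},\zeta_{ja}$ with $j<i$ are independent, so $\Eb\Lambda_{i,a}=1$. The variable $\log\Lambda_{i,i}$ is a sum of $i-1$ independent terms. Since $\rho_0=o(p)$, a Taylor expansion shows that each term has mean $(\frac12+o(1))\rho_0^2z(i/n)^2$ and variance $O(\rho_0^2)$. So with $t=i/n$, the sum has mean $\mu_i=(2tz(t)^2+o(1))\log n$ and variance $O(\log n)$, uniformly in $i$.

Since $1+xy\le(1+x)\max(1,y)$ for $x,y\ge0$, the $i$-th summand above is at most $(\log n-\mu_i)_++\Delta_i$, where
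\[
\Delta_i=\log\Big(1+\frac1n\sum_{a>i}\Lambda_{i,a}\Big)+|\log\Lambda_{i,i}-\mu_i|\ge0\,.
\]
We have $\Eb\Delta_i=O(\sqrt{\log n})$, so $\sum_i\Delta_i=o(\ell)$ with high probability. The remaining terms form a Riemann sum for the stated integral.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-contiguity}]
The density of $(G,\Gs)$ under $\Pb^z$ is $\frac1{n!}\sum_\pi L_\pi^z$. It suffices to show that this density is at most $e^{o(\ell)}$ with high probability under $\Pb^z$.

Let $A=A(\pi)$ be the set of fixed points of $\pi$, and let $u=u(\pi)=z(1-\one_A)$. Then $L_\pi^z=L_{\rm id}^{z\one_A}L_\pi^u$. The $k$-th smallest element of $A$ is at least $k$, so
\[
\|z\one_A\|^2\le\frac2{n^2}\sum_{k\le|A|}(k-1)z(k/n)^2\le\frac{|A|}n+o(1)\,.
\]
By Lemma~\ref{lem-LR}, with high probability $L_{\rm id}^{z\one_A}\le n^{|A|}e^{o(\ell)}$ for all $A$.

For the other factor, we expand the products and use orthonormality of the monomials in $\xi$ and in $\zeta$. Only the sets of pairs that are invariant under $\pi$ contribute, which gives
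\[
\Eb_{\Pb^z_{\rm id}}L_\pi^u=\Eb_\Qb[L_{\rm id}^zL_\pi^u]=\prod_O\Big(1+\prod_{e\in O}\rho_0^2z_eu_e\Big)\,.
\]
Here $O$ ranges over the orbits of $\pi$ on $\operatorname U$, as in \cite{WXY}. A singleton orbit on which $u\ne0$ is a transposition of $\pi$, and there are at most $n/2$ of these. So the product is at most $\exp(O(n\rho_0^2+n^2\rho_0^4))=e^{o(\ell)}$.

At most $n^{n-|A|}$ permutations have fixed set $A$. Therefore $\sum_\pi n^{|A(\pi)|}L_\pi^{u(\pi)}$ has mean at most $2^nn^ne^{o(\ell)}=n!\,e^{o(\ell)}$. Markov's inequality completes the proof.
\end{proof}

\section{Equivalence of the two problems via uniform resampling}\label{sec-equiv}

\begin{proof}[Proof of Theorem~\ref{thm-equiv}-(i)]
Let $\Ac$ run in time $e^{\tau\ell}$ and find a $\beta$-optimal permutation with high probability under $\Qb$. We may assume that $\Ac$ first relabels $G$ uniformly at random and undoes the relabelling in its output. Then $\Qb[\Ac=\pi,\val(\pi)\ge\beta\mid\Gs]$ does not depend on $\pi$.

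Put $b=\sqrt\lambda/2$ and $a=\theta b$. With high probability, $\Gs$ is such that $\Ac$ succeeds with conditional probability at least $1/2$ and $\Qb[\Gc^c\mid\Gs]\le e^{-2\ell}$. For such $\Gs$, every $\pi$ and large $n$,
\[
\Qb[\Ac=\pi,\ \val(\pi)\ge\beta,\ \Gc\mid\Gs]\ge\frac1{2\,n!}-e^{-2\ell}\ge e^{-\ell}\,.
\]
The graph $\Gs$ has the same law in all our models, so $L^a_\pi$ is also the conditional density of $G$ given $\Gs$. By \eqref{eq-LR},
\begin{equation}\label{eq-annealed}
\Pb_\pi^a[\Ac=\pi\mid\Gs]\ge e^{-(c+o(1))\ell}\,,\qquad c=1-2a\beta+a^2\,.
\end{equation}

Now let $(G,\Gs,\pi^*)\sim\Pb^b$, and condition on $\pi^*$ and on a graph $\Gs$ as above. The bits $G_e$ are independent, with means $p+\rho(\Gs_{\pi^*(e)}-p)=(1+o(1))p$. A $\theta$-resampling $G'$ of $G$ has law $\Pb^a_{\pi^*}[\,\cdot\mid\Gs]$. Let $f(G')$ be the probability that $\Ac(G',\Gs)=\pi^*$, and fix $c'>c/(1-\theta^\kappa)$. By \eqref{eq-annealed} and Lemma~\ref{lem-typical}, with high probability $\Eb[f(G')\mid G]\ge e^{-c'\ell}$.

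Run $\Ac$ on $\lceil ne^{c'\ell}\rceil$ independent resamplings. With high probability $\pi^*$ is among the outputs, and Proposition~\ref{prop-MLE} identifies it. Thus $\trec(\lambda)\le\tau+c'$, which proves \eqref{eq-main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-equiv}-(ii)]
Take $\theta=2/\sqrt\lambda$ in \eqref{eq-main}, so that the numerator is $2(1-\beta)$. Letting $\beta\uparrow1$ gives $\trec(\lambda)\le\sup_{\beta<1}\tal(\beta)$.

Conversely, fix $\varepsilon\in(0,1)$, take $\delta$ from Lemma~\ref{lem-amplify}, and choose $b>1$ with $b^2-1<\delta$. Consider an algorithm that recovers $\pi^*$ with high probability under $\Pb^b$. By Lemma~\ref{lem-LR}, with high probability we also have $\val(\pi^*)\ge1$ and $L^b_{\pi^*}\le e^{(b^2+o(1))\ell}$. By \eqref{eq-transfer}, its output satisfies
\[
\Qb[\val(\hat\pi)\ge1]\ge(1-o(1))\,n!\,e^{-(b^2+o(1))\ell}\ge e^{-\delta\ell}
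\]
for large $n$. Lemma~\ref{lem-amplify} gives $\tal(1-\varepsilon)\le\trec(4b^2)+\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\section{Sharp hardness results via adapted resampling}\label{sec-sharp}

This section proves Theorem~\ref{thm-sharp}. Fix $\tau$ and $\varepsilon$ as in the theorem, and put $\gamma=\varepsilon/4$. Let $B$ be the finite set of all $b>0$ such that $1/(4b^2)$ is an integer multiple of $\gamma$ smaller than $1/2$. Thus $1/2<b^2\le1/\varepsilon$ for $b\in B$. For a profile $Z$ and $b>0$, define
\[
F_Z(b)=\|\min(Z_+,b)\|^2\,.
\]

\subsection{The profile of a good alignment}

We first show that a profile with a large average is useful at some signal strength.

\begin{lemma}\label{lem-level}
If $\|Z\|^2\le1+\gamma$ and $\langle Z,1\rangle\ge\beta_c(\tau)+\varepsilon/2$, then some $b\in B$ satisfies
\begin{equation}\label{eq-gain}
F_Z(b)\ge1+\tau-\frac1{4b^2}+\gamma\,.
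\end{equation}
\end{lemma}

\begin{proof}
Let $F_*(x)=\int_0^12t\min(z_\tau(t),x)^2\,\mathrm dt$. By \eqref{eq-balance},
\[
F_*(x)=\begin{cases}x^2\,,&x\le b_-\,,\\ 1+\tau-1/(4x^2)\,,&b_-\le x\le b_+\,,\\ 1\,,&x\ge b_+\,.\end{cases}
\]
By \eqref{eq-layer} and \eqref{eq-value}, we have $\int_0^\infty F_*(x)\frac{\mathrm dx}{2x^2}=\beta_c(\tau)$.

Suppose that \eqref{eq-gain} fails for all $b\in B$. Let $x\ge b_-$ and $y=1/(4x^2)\le1/2$. We claim that $F_Z(x)\le1+\tau-y+2\gamma$. If $y\le\gamma$, this follows from $F_Z\le\|Z\|^2$. Otherwise some $b\in B$ has $y-\gamma\le1/(4b^2)<y$, and the claim follows from $F_Z(x)\le F_Z(b)$.

We also have $F_Z(x)\le\min(x^2,1+\gamma)$ for all $x$. Hence $F_Z(x)\le F_*(x)+2\gamma\one_{\{x\ge b_-\}}$, and \eqref{eq-layer} gives
\[
\langle Z,1\rangle\le\int_0^\infty F_Z(x)\frac{\mathrm dx}{2x^2}\le\beta_c(\tau)+\frac\gamma{b_-}<\beta_c(\tau)+\frac\varepsilon2\,.
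\]
This is a contradiction.
\end{proof}

Next we attach a profile to every permutation. Fix $\eta\in(0,1/4)$. For a profile $Z$ and $b\in B$, define
\[
\theta_e^{Z,b}=\begin{cases}0\,,&Z_e\le0\,,\\ Z_e/b\,,&0<Z_e<b\,,\\ b/Z_e\,,&Z_e\ge b\,,\end{cases}
\qquad
\mathcal V^{Z,b}=\{\one_A:A\subset[n]\}\cup\{\one_{\{Z<b\}}\}\,.
\]

\begin{definition}[Fitting profiles]
The \emph{tests} of $Z$ are the constant $1$ and the profiles $\theta^{Z,b}v$ with $b\in B$ and $v\in\mathcal V^{Z,b}$. Given a pair of graphs, we say that $Z$ \emph{fits} $\pi$ if $|h_\pi(u)-\langle Z,u\rangle|\le\eta$ for every test $u$ of $Z$.
\end{definition}

The following is a weak regularity lemma in the sense of Frieze and Kannan \cite{FK}. We prove it by the boosting argument of \cite{TTV}. The tests depend on the approximating profile itself, as in \cite{HKRR}.

\begin{lemma}\label{lem-regularity}
There is a small family $\mathcal Z$ such that, with $\Qb$-probability at least $1-e^{-(\eta-o(1))\ell}$, every $\pi$ is fitted by some $Z\in\mathcal Z$ with $\|Z\|^2\le1+4\eta$. A polynomial-time sampler outputs each member of $\mathcal Z$ with probability at least $e^{-O(n)}$.
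\end{lemma}

\begin{proof}
A \emph{move} replaces $Z$ by $(1-\eta)Z$, or by $Z\pm\eta u$ for a test $u$ of $Z$. Let $\mathcal Z$ consist of the profiles reachable from $0$ in at most $k=\lceil2/\eta^2\rceil$ moves. There are $O(2^n)$ moves at each step, and tests take values in $[0,1]$. So $\mathcal Z$ is small, and a random sequence of at most $k$ moves gives the sampler.

Let $\Psi_\pi(Z)=2h_\pi(Z)-\|Z\|^2$. We have $\Eb_\Qb L_\pi^Z=1$. By Markov's inequality, \eqref{eq-LR} and a union bound, with the stated probability
\[
\Psi_\pi(Z)\le1+\eta\quad\text{for all }\pi\in\operatorname S_n,\ Z\in\mathcal Z\,.
\]
Assume this and fix $\pi$. Starting from $0$, make moves that increase $\Psi_\pi$ by more than $\eta^2$ for as long as possible. This stops after fewer than $k$ moves, at some $Z\in\mathcal Z$. For each test $u$ of $Z$,
\[
\pm2\eta\big(h_\pi(u)-\langle Z,u\rangle\big)-\eta^2\|u\|^2\le\eta^2\,,
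\]
so $Z$ fits $\pi$. The move to $(1-\eta)Z$ gives $-2\eta h_\pi(Z)+(2\eta-\eta^2)\|Z\|^2\le\eta^2$. Equivalently, $(1-\eta)\|Z\|^2\le\Psi_\pi(Z)+\eta$. Hence $\|Z\|^2\le(1+2\eta)/(1-\eta)\le1+4\eta$.
\end{proof}

\subsection{Flattening the profile}

The next proposition is the main step. It converts an algorithm whose output has profile $Z$ into one that guesses $\pi^*$ on regular instances.

\begin{proposition}\label{prop-flatten}
Let $Z\in\mathcal Z$, $b\in B$ and $b'=b+o(1)$. Suppose that $Z$ fits the output of an algorithm $\Ac$ with $\Qb$-probability at least $e^{-\eta\ell}$. Let $G'$ be a $\theta^{Z,b}$-resampling of $G$, and let $\hat\pi=\Ac(G',\Gs)$. Then
\[
\ell^{-1}\log\Pb^{b'}[\hat\pi=\pi^*,\Rc_{3\eta}]\ge F_Z(b)-1-(10b+1)\eta-o(1)\,.
\]
\end{proposition}

\begin{proof}
Write $\theta=\theta^{Z,b}$, $\mathcal V=\mathcal V^{Z,b}$ and $w=b\one_{\{Z<b\}}$. Checking the three cases in the definition of $\theta$ gives
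\begin{equation}\label{eq-flat}
\theta Z-\theta^2w=b-w\,,\qquad\theta w=Z_+\one_{\{Z<b\}}\,.
\end{equation}
We work under $\Qb$, extended by the resampling and the coins of $\Ac$. We write $h,L^u$ for $h_{\hat\pi},L^u_{\hat\pi}$ computed from $(G,\Gs)$, and $h',L'^{\,u}$ for the same quantities computed from $(G',\Gs)$. Let $\mathcal F=\sigma(G',\Gs,\hat\pi)$. By exchangeability, given $\mathcal F$ the graph $G$ is a $\theta$-resampling of $G'$. Therefore
\begin{equation}\label{eq-cond}
\Eb_\Qb[L^u\mid\mathcal F]=L'^{\,\theta u}\quad\text{for every profile }u\,.
\end{equation}

\emph{Step 1: a tilted measure.} Let $\mathcal E\in\mathcal F$ be the event that $(G',\Gs)\in\Gc$ and that $Z$ fits $\hat\pi$ in $(G',\Gs)$. Then $\Qb[\mathcal E]\ge e^{-\eta\ell}/2$ for large $n$. The profile $\theta w/b$ is a test, and $\langle Z,\theta w\rangle=\|\theta w\|^2$ by \eqref{eq-flat}. So on $\mathcal E$ we have $h'(\theta w)\ge\|\theta w\|^2-b\eta$. By \eqref{eq-cond} and \eqref{eq-LR}, the number $K=\Eb_\Qb[L^w\one_{\mathcal E}]=\Eb_\Qb[L'^{\,\theta w}\one_{\mathcal E}]$ satisfies
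\begin{equation}\label{eq-K}
\ell^{-1}\log K\ge\|\theta w\|^2-(2b+1)\eta-o(1)\,.
\end{equation}
Let $\widetilde\Qb$ have density $L^w\one_{\mathcal E}/K$ with respect to $\Qb$. By Lemma~\ref{lem-LR}-(i),
\[
\widetilde\Qb[(G,\Gs)\notin\Gc]\le K^{-1}\sum_\pi\Pb_\pi^w[\Gc^c]=o(1)\,.
\]

\emph{Step 2: the tilted measure is flat.} Let $v$ or $-v$ belong to $\mathcal V$. Since $\theta v$ is a test up to sign, \eqref{eq-LR} and \eqref{eq-flat} show that on $\mathcal E$,
\begin{align*}
\ell^{-1}\log\frac{L'^{\,\theta(w+\eta v)}}{L'^{\,\theta w}}
&\le2\eta h'(\theta v)-2\eta\langle\theta^2w,v\rangle+o(1)\\
&\le2\eta\langle b-w,v\rangle+2\eta^2+o(1)\,.
\end{align*}
By \eqref{eq-cond}, the last expression also bounds $\ell^{-1}\log\Eb_{\widetilde\Qb}[L^{w+\eta v}/L^w]$. On the other hand, if $(G,\Gs)\in\Gc$ and $h(v)>\langle b,v\rangle+2\eta$, then
\[
\ell^{-1}\log\frac{L^{w+\eta v}}{L^w}\ge2\eta\langle b-w,v\rangle+3\eta^2-o(1)\,.
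\]
By Markov's inequality, this has $\widetilde\Qb$-probability at most $e^{-(\eta^2-o(1))\ell}$. There are $O(2^n)$ choices of $v$. Hence $\widetilde\Qb[\mathcal H(\hat\pi)]=1-o(1)$, where
\[
\mathcal H(\pi)=\big\{(G,\Gs)\in\Gc,\ \ |h_\pi(v)-\langle b,v\rangle|\le2\eta\text{ for all }v\in\mathcal V\big\}\,.
\]

\emph{Step 3: changing to the planted measure.} On $\mathcal H(\hat\pi)$, we use \eqref{eq-LR} together with the bounds for $v=\one_{[n]}$ and $v=\one_{\{Z<b\}}$. This gives
\[
\ell^{-1}\log L^{b'}\ge\|b\|^2-4b\eta-o(1)\,,\qquad\ell^{-1}\log L^w\le\|w\|^2+4b\eta+o(1)\,.
\]
For large $n$, the event $\mathcal H(\pi^*)$ implies $\Rc_{3\eta}$. So by \eqref{eq-transfer},
\[
\Pb^{b'}[\hat\pi=\pi^*,\Rc_{3\eta}]\ge\frac K{n!}\,\Eb_{\widetilde\Qb}\Big[\frac{L^{b'}}{L^w}\one_{\mathcal H(\hat\pi)}\Big]\ge K\,e^{(\|b\|^2-\|w\|^2-1-8b\eta-o(1))\ell}\,.
\]
Finally, \eqref{eq-flat} gives $\|\theta w\|^2+\|b\|^2-\|w\|^2=F_Z(b)$. The claim now follows from \eqref{eq-K}.
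\end{proof}

\subsection{From seeds to exact recovery}

The strength $b$ supplied by Lemma~\ref{lem-level} may lie below the informational threshold. We therefore apply Proposition~\ref{prop-flatten} to part of a larger instance, and use the result as seeds.

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
Let $\Ac$ be the given algorithm. Let $m$ range over the given sequence of sizes, and write $\ell_m=m\log m$. Take $\eta$ so small that $4\eta\le\gamma$ and $(10b+1)\eta<\varepsilon/20$ for all $b\in B$.

By Lemma~\ref{lem-regularity} and the pigeonhole principle, for large $m$ there is $Z\in\mathcal Z$ with $\|Z\|^2\le1+\gamma$ and the following property. With $\Qb$-probability $e^{-o(\ell_m)}$, the output of $\Ac$ is $(\beta_c(\tau)+\varepsilon)$-optimal and is fitted by $Z$. The test $1$ gives $\langle Z,1\rangle\ge\beta_c(\tau)+\varepsilon-\eta$. So Lemma~\ref{lem-level} gives $b\in B$ satisfying \eqref{eq-gain}. Passing to a subsequence, we may assume that $b$ does not depend on $m$.

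Set $s=4b^2/\lambda$, so that $2/\lambda<s\le1$. For each $m$, choose $n$ with $\lfloor sn\rfloor=m$. On a sample of $\Pb_\lambda$ with $n$ vertices and density $p(m)$, proceed as follows.
\begin{enumerate}
\item Choose a uniform $m$-subset $S$ of $[n]$, and draw a profile $Z'$ on $[m]$ from the sampler of Lemma~\ref{lem-regularity}.
\item Take the subgraph of $G$ on $[m]$ and the subgraph of $\Gs$ on $S$, labelled in increasing order. Apply a $\theta^{Z',b}$-resampling to the first, and run $\Ac$ to obtain a bijection $[m]\to S$.
\item Extend this bijection by $\Bc_z$ with $z\equiv\sqrt\lambda/2$.
\end{enumerate}

With probability at least $e^{-O(n)}$, we have $S=\pi^*([m])$ and $Z'=Z$. Condition on this. The two subgraphs then form a correlated pair on $m$ vertices with a uniform hidden bijection. Their correlation is $\rho=2b'\sqrt{\log m/m}$ with $b'=b+o(1)$. By Proposition~\ref{prop-flatten} and \eqref{eq-gain}, with probability at least
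\[
\exp\Big(\ell_m\Big[\tau-\frac1{4b^2}+\frac\varepsilon5\Big]\Big)\,,
\]
step 2 returns $\pi^*|_{[m]}$ and the smaller instance is $3\eta$-regular.

Given $\pi^*$, the pairs $(G_e,\Gs_{\pi^*(e)})$ with $e\not\subset[m]$ are independent of this event. With high probability they have two properties. First, $p_{\rm hit}=e^{-o(\ell)}$ by Proposition~\ref{prop-greedy}, because $2sz^2=2b^2>1$. Second, by Lemma~\ref{lem-LR}-(ii), $h_{\pi^*}(\one_A-\one_{A\cap[m]})$ is within $o(1)$ of its mean for every $A\subset[n]$. Since $D_{m,p}\le D_{n,p}$, the whole instance is then $4\eta$-regular.

The running time is $\exp((\tau+\varepsilon/10)\ell_m+o(\ell))$, and $\ell_m=(s+o(1))\ell$. So the logarithm of the $4\eta$-work is at most
\[
\Big(\frac s{4b^2}-\frac{s\varepsilon}{10}+o(1)\Big)\ell=\Big(\frac1\lambda-\frac{s\varepsilon}{10}+o(1)\Big)\ell\le\frac{1-\varepsilon/5}\lambda\,\ell
\]
for large $n$, where we used $s>2/\lambda$. Since $B$ is finite, one value of $s$ occurs for arbitrarily small $\eta$. As the $\eta$-work is nonincreasing in $\eta$, this value serves for all $\eta>0$.
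\end{proof}

\appendix

\section{Tail estimates}\label{app-tail}

\begin{proof}[Proof of Lemma~\ref{lem-LR}]
(i) Put $x_e=\rho_0w_e\xi_e\zeta_{\pi(e)}$. Then $\max_e|x_e|=O(\rho_0/p)=o(1)$ and $\sum_ex_e=2\ell h_\pi(w)$. Hence
\[
\log L_\pi^w=2\ell h_\pi(w)-\big(\tfrac12+o(1)\big)\sum_ex_e^2\,.
\]
Under $\Qb$, the variables $w_e^2\xi_e^2\zeta_{\pi(e)}^2$ are independent, lie in $[0,O(p^{-2})]$, and have means $w_e^2$. Let $\delta=(\log n/(np^2))^{1/4}=o(1)$. By Bernstein's inequality, their sum deviates from its mean by more than $\delta n^2$ with probability at most $2\exp(-\Omega(\delta^2n^2p^2))=e^{-\omega(\ell)}$.

Let $\Gc$ be the event that no such deviation occurs, for any $\pi$ and any $w\in\mathcal W$. A union bound gives $\Qb[\Gc^c]=e^{-\omega(\ell)}$. On $\Gc$ we have $\frac12\sum_ex_e^2=(\|w\|^2+o(1))\ell$, which proves \eqref{eq-LR}. Finally, $\Eb_\Qb[(L_\pi^w)^2]=\prod_e(1+\rho_0^2w_e^2)=e^{O(\ell)}$. So the Cauchy--Schwarz inequality gives $\Pb_\pi^w[\Gc^c]=e^{-\omega(\ell)}$.

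(ii) Under $\Pb^w_\pi$, the variables $v_e\xi_e\zeta_{\pi(e)}$ are independent, with means $\rho_0v_ew_e$, variances $O(1)$ and absolute values $O(1/p)$. So $h_\pi(v)$ has mean $\langle v,w\rangle$. Since $\sqrt{n^3\log n}/p=o(n^2)$, Bernstein's inequality bounds the probability of a deviation $t\le1$ by $2e^{-\Omega(t^2\ell)}$. Take $t=(\log n)^{-1/4}$ and a union bound over $v\in\mathcal W$.
\end{proof}

\section{Evidence for the hypotheses}\label{app-evidence}

The two calculations below are not used in the proofs of the theorems.

\subsection{Low-degree polynomials}

By \cite[(2.3)]{DDL}, the supremum of $(\Eb_{\Pb_\lambda}f)^2/\Eb_\Qb f^2$ over polynomials of degree at most $2d$ is at most $\sum_{k\le d}g_k\rho^{2k}$. Here $g_k$ counts the unlabelled graphs with $k$ edges and no isolated vertices.

A connected graph with $k\ge2$ edges and $v=xk$ vertices consists of a spanning tree and $j=k-v+1$ further edges. The number of such graphs is at most
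\[
4^v\binom{v^2}j\le4^ve^k(kx^2)^j\le\big(Ckx^2e^{-x\log k}\big)^k\le\big(C'k/\log^2k\big)^k
\]
for absolute constants $C,C'$. Summing over $v$ and over the at most $2^k$ sequences of component sizes gives $g_k\le(C''d/\log^2d)^k$ for all $k\le d$, when $d\ge2$. Hence the sum is bounded for $d=cn\log n/\lambda$, with a small absolute constant $c>0$.

\subsection{Online algorithms and beam search}

Let $b=\sqrt\lambda/2$ and $k=\lfloor2n/\lambda\rfloor$. Suppose that $\hat\pi|_{[k]}$ always lies in a list of at most $T$ injections, computed from $\Gs$, the subgraph of $G$ on $[k]$, and independent coins. The online algorithms of \cite{DGH} have this property with $T=1$.

Given $\pi^*$, the data used to compute the list have density $L_{\pi^*}^{b\one_{[k]}}$ with respect to $\Qb$. This density depends on $\pi^*$ only through $\pi^*|_{[k]}$. By \eqref{eq-LR}, on $\Rc_\eta\cap\Gc$ it is at most $e^{(1/\lambda+2b\eta+o(1))\ell}$. There are $e^{(2/\lambda+o(1))\ell}$ injections of $[k]$ into $[n]$. Summing over them as in \eqref{eq-transfer} gives
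\[
\Pb_\lambda[\hat\pi=\pi^*,\Rc_\eta]\le T\,e^{-(1/\lambda-2b\eta-o(1))\ell}\,.
\]
This is the bound in (H3) for algorithms whose running time is at least the length of their list.

\end{document}
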